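# The Price of Columnwise Feature Normalization under Finite Training Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature normalization usually rescales each column by a statistic of that column alone. We determine what this convention costs under a cap of $M$ observations. For independent binary features, the price of a scaling rule is the worst-case ratio of its subgroup risk, after oracle tuning, to the minimax risk. Tuning ranges over all one-pass first-order methods with predetermined scalar coefficients, including schedules, batching, momentum, and averaging. Standardization has price $\Theta(M)$, and unscaled training has price $\Theta(M^{1/3})$. Dividing by the fourth root of the variance has price $\Theta(M^{1/5})$, which is optimal among continuous rules. A discontinuous rule does better, but no rule has polylogarithmic price: the optimal price over caps up to $N$ is $\exp(\Theta(\sqrt{\log N}))$. For constant-rate stochastic gradient descent, the optimal price over all rules is $\Theta(M^{1/3})$. In contrast, a variance floor computed from either the cap or the other columns attains the minimax risk within a constant factor.

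**Keywords:** Feature normalization, rare-subgroup risk, stochastic first-order methods, lower bounds

## 1 Introduction

Some features occur often enough for their effects to be learned, and others do not. A good scaling should speed up learning for the first kind without fitting noise in the second. The boundary between them depends on how many observations training will use. A scale computed from one column's population distribution cannot locate that boundary.

Larsson (2026) showed that the choice of scale matters even after tuning. For two binary features, he optimized the constant learning rate and stopping time of stochastic gradient descent (SGD) separately for standardized and unscaled training. Each scaling wins on a family of signals, with certified gaps of $1/1000$ and $1/50$ times the noise variance. His analysis leaves schedules, averaging, and batch selection for further work.

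Two improvements might remove this dependence on scaling. A different rule might combine the advantages of both scalings, or a better optimizer might compensate for a poor one. We determine how far these improvements can go together when the number of features is unrestricted. We measure a rule by its *price*, the largest factor by which its optimally tuned subgroup risk can exceed the minimax risk. Table 1 summarizes the results.

| Scaling | Constant-rate SGD | Best oblivious first-order method |
|---|---|---|
| Standardization | $\Theta(M)$ | $\Theta(M)$ |
| None | $\Theta(M^{1/2})$ | $\Theta(M^{1/3})$ |
| Best continuous columnwise rule | $\Theta(M^{1/3})$ | $\Theta(M^{1/5})$ |
| Best columnwise rule | $\Theta(M^{1/3})$ | $\exp(\Theta(\sqrt{\log M}))$ |
| Variance floor chosen from the cap | $O(\log M)$ | $O(1)$ |

*Table 1: Prices under observation cap $M$. The exponential entry refers to the largest price over caps up to $M$. The other entries hold at every large cap.*

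Our main result, Theorem 3.1, shows that every rule has a price that exceeds all powers of $\log M$ along a sequence of caps. This remains true when the optimizer is designed with knowledge of the signal, the prevalences, and the cap. A staircase rule matches the lower bound up to the constant in the exponent.

Theorem 3.2 gives the exact order of the price for every rule that divides by a nonnegative power of the variance. It also shows that discontinuities are necessary for a subpolynomial price. As a consequence, standardized and unscaled training can each beat the other by a polynomial factor, even when the winner uses constant-rate SGD and the loser may use any method in our class. Proposition 3.4 shows that a shared variance floor removes the loss.

**Relation to prior work.** We use the data model, subgroup risk, and oracle tuning of Larsson (2026), and our moment identity extends his SGD recurrence. The power rules come from Larsson and Wallin (2025), who study explicit regularization. Bordes et al. (2010) observed that standardizing very rare features can hurt prediction, and Wadia et al. (2021) describe related costs of whitening.

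Su et al. (2024) show that tail-averaged SGD with a damped inverse-covariance preconditioner can match ridge regression under a bounded fourth-moment condition. Our variance floor is a version of their preconditioner. We analyze it directly because the fourth-moment constant is unbounded for rare binary features. Our lower bounds show that no fixed columnwise rule can replace the choice of damping.

The term *oblivious* follows Arjevani and Shamir (2016). Kelner et al. (2022) exploit spectra with a few separated clusters and prove a lower bound for exact gradients using potential theory. Their stochastic upper bound assumes noiseless responses and grows with the kurtosis. In our problem the rule chooses the spectrum, and the obstruction is sampling noise. Our staircase optimizer uses the nested damping and extrapolation of Gear and Kevrekidis (2003). Our accelerated upper bound restarts an averaged momentum method of the kind studied by Dieuleveut et al. (2017). The lower bounds use classical inequalities of Carleman, Hadamard, and Beurling.

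## 2 Normalization, training, and subgroup risk

Consider finitely many independent features $J_j\sim\operatorname{Bernoulli}(q_j)$ with $0<q_j\le1/2$. Write $x_j=J_j-q_j$ and $b_j=q_j(1-q_j)$. Suppose

$$
y=x^\top\beta^*+\varepsilon,\qquad \mathrm E(\varepsilon\mid x)=0,\qquad \mathrm E(\varepsilon^2\mid x)=1.
$$

A signal is *admissible* if $|\beta_j^*|\le1$ for all $j$ and $\sum_jb_j(\beta_j^*)^2\le1$. An *instance* consists of the prevalences, an admissible signal, and a target feature $r$. We specify features by their variances $b_j\in(0,1/4]$.

**Prediction in the target subgroup.** An estimator $\widehat\beta$ has subgroup risk

$$
R=\tfrac12\mathrm E\bigl[(x^\top(\widehat\beta-\beta^*))^2\mid J_r=1\bigr],
$$

where $x$ is independent of training. Put $U_j=b_j\mathrm E(\widehat\beta_j-\beta_j^*)^2$ and $W=\sum_jU_j$, so that $W/2$ is the aggregate excess risk. Independence gives $2R=\sum_{j\ne r}U_j+(1-q_r)^2U_r/b_r$. Hence

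$$
\max\{W,\;U_r/(4b_r)\}\le 2R\le W+U_r/b_r. \tag{1}
$$

In particular, the zero estimator has $R\le1$.

Our benchmark for $M$ observations is

$$
B_M=\min\Bigl\{1,\ \frac1{Mb_r}+D_M\Bigr\},\qquad D_M=\sum_j\min\{b_j,1/M\}.
$$

For any prevalences and target, $B_M$ is within absolute constant factors of the minimax risk over admissible signals under Gaussian noise (Appendix D).

**Training methods.** Divide feature $j$ by $s_j>0$ and write $S=\operatorname{diag}(s_j)$. An *oblivious method* uses independent observations $(x_t,y_t)$, $0\le t<M$, to compute

$$
\beta_k=-\sum_{t<k}h_{kt}\,S^{-2}x_t(x_t^\top\beta_t-y_t),\qquad 0\le k\le M, \tag{2}
$$

on the original coefficient scale. It returns $\beta_M$. The coefficients $h_{kt}$ are arbitrary deterministic real numbers.

This class contains learning-rate and batch-size schedules, momentum, restarts, weight decay, averaging, and deterministic stopping. Negative and unstable steps are allowed. Constant-rate SGD has $h_{kt}=\eta\ge0$ until it stops.

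**The price of a rule.** A *columnwise rule* is any function $s:(0,1/4]\to(0,\infty)$, applied as $s_j=s(b_j)$. Every scale determined by a column's population distribution has this form. The feature's *normalized variance* is

$$
\lambda(b)=b/s(b)^2.
$$

Standardization has $\lambda(b)=1$, and unscaled training has $\lambda(b)=b$. The price of the rule is

$$
\rho_s(M)=\sup_{\text{instances}}\ \inf_{(h_{kt})}\ \frac{R}{B_M}.
$$

The method may depend on the entire instance, including the signal. Define $\rho_s^{\rm SGD}(M)$ in the same way, with the infimum restricted to nonnegative constant rates and deterministic stops. The zero estimator gives

$$
\rho_s(M)\le\rho_s^{\rm SGD}(M)\le M.
$$

## 3 Optimal prices and the choice of scaling

A rule faces two competing requirements. Features too rare to learn need smaller normalized variances than the features being learned, or training will fit their noise. Since the boundary moves with the cap, $\lambda(b)$ must keep falling as $b$ decreases. However, this spreads out the normalized variances of features that *can* be learned. Training then has to reach the smallest of them without amplifying noise in the largest.

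### 3.1 The optimal price over all rules

Let $\ell_i=4^{-i^2}$ for $i\ge1$. The *staircase rule* rescales each feature so that its variance is rounded up to this sequence:

$$
\lambda(b)=\ell_i\qquad\text{for }\ell_{i+1}<b\le\ell_i.
$$

**Theorem 3.1 (Optimal price of columnwise normalization).**

1. *There is an absolute constant $N_0$ such that every columnwise rule satisfies*
$$
\max_{M\le N}\rho_s(M)\ge\exp\bigl(0.4\sqrt{\log N}\bigr)\qquad\text{for all }N\ge N_0.
$$
2. *The staircase rule satisfies $\rho_s(M)\le\exp(10\sqrt{\log M})$ for all $M\ge1$.*

The lower bound requires no regularity of the rule, and the rule may depend on $N$. The maximum over caps is needed because a rule designed for one cap can have bounded price at that cap (Proposition 3.4).

**Proof outline.** Suppose the price stays well below $T$. An instance with two blocks of features forces $\lambda$ to fall by a factor $T$ when $b$ falls by a factor $T^4$. This produces $L\asymp\log N/\log T$ separated normalized variances. We then place $M/T$ features at each of them.

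The method multiplies a coordinate's initial error, in expectation, by a polynomial $p(\lambda)$. Each coordinate's error also feeds sampling noise into the others. We use this feedback to show that a successful method has $|1-p|=O(\sqrt T)$ on a complex disc around each normalized variance, and $\log|1-p|=O(T)$ on a disc containing them all. Each small disc halves the exponent in the latter bound. After $\log_2T$ discs, the polynomial is too flat near zero for the rarest block to be learned. Thus $\log T$ must be at least of order $\log N/\log T$.

The staircase rule leaves $O(\sqrt{\log M})$ relevant normalized variances. Our optimizer removes their mean errors one at a time, tripling the number of batches at each level. Appendix B proves both parts.

### 3.2 Continuous rules and constant learning rates

The power rule $s(b)=b^\delta$ gives unscaled training at $\delta=0$ and standardization at $\delta=1/2$. Its normalized variance is $b^a$, where $a=1-2\delta$.

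**Theorem 3.2 (Polynomial prices).** *As $M\to\infty$, the following hold with constants that may depend on the rule.*

1. *For a power rule with $\delta>1/4$, both $\rho_s(M)$ and $\rho_s^{\rm SGD}(M)$ are $\Theta(M)$.*
2. *For a power rule with $0\le\delta\le1/4$,*
$$
\rho_s(M)=\Theta\bigl(M^{a/(2+a)}\bigr),\qquad \rho_s^{\rm SGD}(M)=\Theta\bigl(M^{a/(1+a)}\bigr).
$$
3. *Every continuous rule has $\rho_s(M)=\Omega(M^{1/5})$. Every rule has $\rho_s^{\rm SGD}(M)=\Omega(M^{1/3})$.*

The rule $\delta=1/4$ attains both bounds in part 3. Beyond this exponent, the price jumps to the order obtained by not training at all. The cause is the noise fitted in many features that are individually unlikely to appear during training.

The hard instances also give opposite orderings that no oblivious method can reverse.

**Corollary 3.3 (Opposite orderings for all oblivious methods).** *For every large $M$, there are two instances whose target prevalences are of order $M^{-2/3}$ with the following properties. On the first, standardized constant-rate SGD has risk $O(M^{-1/3}\log M)$, while every unscaled oblivious method has risk at least $1/24$. On the second, the same holds with the two scalings exchanged.*

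Appendix C proves the theorem and the corollary.

### 3.3 A shared variance floor

The lower bounds use the fact that a rule sees neither the cap nor the other columns. Either kind of information is enough to remove the loss.

**Proposition 3.4 (Variance floors).** *Let $M\ge2$ and $s_j^2=\max\{b_j,\varphi\}$. On every instance, each bound below is attained by the stated method or by stopping at initialization.*

1. *With $\varphi=4/M$, one gradient step on a batch of $M$ observations gives $R\le20B_M$. With $\varphi=4(\log M)/M$, constant-rate SGD gives $R\le20B_M\log M$.*
2. *Let $\varphi$ be the largest number in $(0,1/4]$ with $\sum_j\min\{b_j,\varphi\}\le1$. This floor does not depend on $M$, and tail-averaged SGD gives $R\le21B_M$.*

Appendix D gives the proof.

## 4 Discussion

The best rule depends on the optimizer. For constant-rate SGD, no columnwise rule improves on the order attained by the fourth root of the variance. Momentum with batching and averaging lowers that rule's price from $M^{1/3}$ to $M^{1/5}$. Further progress requires gaps in the normalized spectrum and an optimizer that exploits them. Even then, the price is not polylogarithmic.

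These are worst-case statements. The hard instances depend on the cap and contain many features, so they do not settle the finite-prevalence gaps in the common-block model of Larsson (2026). The constants $0.4$ and $10$ in Theorem 3.1 do not match, and the staircase bound improves on $M^{1/5}$ only at extremely large caps. Its role is to show that the lower bound has the correct form. The variance floor is the simpler remedy.

All results assume independent features, population preprocessing, a fixed zero intercept, expected squared loss, and one gradient per observation. Estimated scales, observation reuse, and data-dependent coefficients, such as those of Adam, fall outside (2).

## AI Disclosure

An AI system derived these results and wrote the manuscript. The proofs have not been independently reviewed.

# Supplementary Materials

Appendix A derives the moment identity and the general bounds used throughout. Appendix B proves Theorem 3.1. Appendix C proves Theorem 3.2 and Corollary 3.3. Appendix D treats the variance floors and the minimax benchmark.

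## Appendix A. Exact moments and general bounds

### A.1 Exact moments

Put

$$
\lambda_j=b_j/s_j^2,\qquad u_{k,j}=\sqrt{b_j}(\beta_{k,j}-\beta_j^*),\qquad U_{k,j}=\mathrm Eu_{k,j}^2,\qquad W_k=\sum_jU_{k,j}.
$$

Let $H=(h_{kt})_{0\le k,t\le M}$, which is strictly lower triangular. For $z\in\mathbb C$, define

$$
A(z)=zH(I+zH)^{-1},\qquad p_k(z)=1-\sum_tA_{kt}(z),\qquad v_k(z)=\sum_t|A_{kt}(z)|^2.
$$

The matrix $A(z)$ is strictly lower triangular with polynomial entries, and $p_k(0)=1$.

**Lemma A.1.** *Every oblivious method satisfies*

$$
U_{k,j}=p_k(\lambda_j)^2U_{0,j}+\sum_{t<k}A_{kt}(\lambda_j)^2\bigl\{1+W_t+(b_j^{-1}-5)U_{t,j}\bigr\}. \tag{3}
$$

*Proof.* Let $\zeta_{t,j}=x_{t,j}/\sqrt{b_j}$ and $\xi_t=\zeta_t(\zeta_t^\top u_t-\varepsilon_t)-u_t$. Equation (2) becomes

$$
u_{k,j}=u_{0,j}-\lambda_j\sum_{t<k}h_{kt}(u_{t,j}+\xi_{t,j}).
$$

Solving this triangular system gives

$$
u_{k,j}=p_k(\lambda_j)u_{0,j}-\sum_{t<k}A_{kt}(\lambda_j)\xi_{t,j}.
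$$

The $\xi_t$ are square-integrable martingale differences. Independence, centering, and $\mathrm E\zeta_{t,j}^4=b_j^{-1}-3$ give

$$
\mathrm E(\xi_{t,j}^2\mid u_t)=1+\sum_{i\ne j}u_{t,i}^2+(b_j^{-1}-4)u_{t,j}^2.
$$

Orthogonality of martingale differences proves (3). $\square$

We call $p_k$ the *multiplier* and $v_k$ the *noise gain*. For SGD with rate $\eta$ and $\gamma=\eta\lambda\in[0,1]$,

$$
p_k(\lambda)=(1-\gamma)^k,\qquad v_k(\lambda)=\gamma^2\sum_{t<k}(1-\gamma)^{2t}\le\min\{\gamma,M\gamma^2\}. \tag{4}
$$

A *batch step* of rate $\eta$ averages $n$ fresh gradients at one query point. It maps a coordinate error $u$ to $(1-\eta\lambda)u-\eta\lambda\bar\xi$, where $\bar\xi$ averages $n$ martingale differences. Its own noise gain is $\eta^2\lambda^2/n$. Gains from disjoint sets of observations add. Unused observations can be queried at zero and given weight zero.

### A.2 An upper-bound criterion

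**Lemma A.2.** *Let $P\ge1$, and suppose $|p_k(\lambda_j)|\le P$ for all $k\le M$ and all $j$.*

*(a) Suppose $v_k(\lambda_j)\le\bar v_j\le b_j/4$ for all $k<M$, with $\sum_j\bar v_j\le3/8$. Then*

$$
U_{M,j}\le p_M(\lambda_j)^2U_{0,j}+8P^2v_M(\lambda_j).
$$

*(b) Suppose $\Gamma\ge1$ and, for all $k\le M$ and all $j$,*

$$
v_k(\lambda_j)\le\min\{b_j/4,\Gamma/M\},\qquad b_jp_M(\lambda_j)^2\le\Gamma/M.
$$

*Then the method or the zero estimator has $R\le5P^2\Gamma B_M$.*

*Proof.* For (a), put $\bar U_j=\max_{k<M}U_{k,j}$ and $\bar W=\sum_j\bar U_j$. Equation (3) gives $\bar U_j\le P^2U_{0,j}+\bar v_j(1+\bar W)+\bar U_j/4$. Thus

$$
\bar U_j\le\tfrac43\bigl\{P^2U_{0,j}+\bar v_j(1+\bar W)\bigr\}.
$$

Summing and using $W_0\le1$ yields $\bar W\le\frac43P^2+\frac12(1+\bar W)$, so $1+\bar W\le5P^2$. Since $U_{0,j}\le b_j$, we also get $\bar U_j/b_j\le3P^2$. The braces in (3) are therefore at most $8P^2$.

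For (b), the zero estimator suffices if $\Gamma B_M>3/8$. Otherwise $B_M=1/(Mb_r)+D_M$, and (a) applies with $\bar v_j=\min\{b_j/4,\Gamma/M\}$. It gives $U_{M,j}\le9P^2\Gamma\min\{b_j,1/M\}$. Now apply (1). $\square$

### A.3 Two lemmas for the lower bounds

All lower-bound instances have $b_j\le1/5$. The braces in (3) are then at least $\sigma_t^2:=1+W_t$. Write $p=p_M$, and define

$$
V_j=\sum_tA_{Mt}(\lambda_j)^2\sigma_t^2,\qquad F_j=\sum_{k=1}^M\sum_tA_{kt}(\lambda_j)^2\frac{\sigma_t^2}{\sigma_k^2}.
$$

Summing (3) over $j$ gives $\sum_j\sum_tA_{kt}(\lambda_j)^2\sigma_t^2\le W_k\le\sigma_k^2$. Consequently,

$$
\sum_jV_j\le W_M,\qquad\sum_jF_j\le M. \tag{5}
$$

The second bound holds however large the intermediate errors become.

**Lemma A.3 (Complex extension).** *For every feature $j$ and every $z\in\mathbb C$,*

$$
|1-p(z)|^2\le|z/\lambda_j|^2\,MV_j\,\exp\bigl(1+F_j|z/\lambda_j-1|^2\bigr). \tag{6}
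$$

*In particular, if $W_M\le1$ and at least $M/T$ features have normalized variance $\lambda$, then*

$$
|1-p(z)|\le|z/\lambda|\sqrt T\,\exp\bigl\{(1+T|z/\lambda-1|^2)/2\bigr\}. \tag{7}
$$

*Proof.* We first recall Carleman's inequality. For a strictly lower triangular complex $n\times n$ matrix $X$,

$$
\|(I+X)^{-1}\|^2\le\exp(1+\|X\|_F^2).
$$

Indeed, the singular values $\tau_1\ge\dots\ge\tau_n$ of $I+X$ have product one, and their squares sum to $n+\|X\|_F^2$. Hence

$$
\tau_n^{-2}=\prod_{i<n}\tau_i^2\le\exp\sum_{i<n}(\tau_i^2-1)\le\exp(1+\|X\|_F^2).
$$

Put $\theta=z/\lambda_j$ and $A=A(\lambda_j)$. Since $I+(\theta-1)A=(I+zH)(I+\lambda_jH)^{-1}$,

$$
A(z)=\theta A\{I+(\theta-1)A\}^{-1}. \tag{8}
$$

Let $\Delta=\operatorname{diag}(\sigma_k)$ and $\mathbf w=(1,\dots,1,0)^\top$. The last column of $A(z)$ is zero, so

$$
1-p(z)=\theta\,(A\Delta)_{M,\cdot}\,\{I+(\theta-1)\Delta^{-1}A\Delta\}^{-1}\Delta^{-1}\mathbf w.
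$$

The row vector has squared norm $V_j$. Also $\|\Delta^{-1}A\Delta\|_F^2=F_j$ and $\|\Delta^{-1}\mathbf w\|^2\le M$. Carleman's inequality gives (6).

Features with equal normalized variances have equal $V_j$ and $F_j$. Under the additional assumptions, (5) gives $MV_j\le T$ and $F_j\le T$, which proves (7). $\square$

**Lemma A.4 (Two blocks).** *Let $b,b'\in(0,1/5]$ and $K=\max\{1,\lambda(b)/\lambda(b')\}$. Suppose $Mb\ge1$ and $M^2K^2bb'\le1$. Then there is an instance with $B_M\le5/(Mb)$ on which every oblivious method has $R\ge1/6$. Hence $\rho_s(M)\ge Mb/30$.*

*Proof.* Take $d=\lceil1/b\rceil$ features with variance $b$ and squared coefficient $1/(db)$. Choose the target among them. Add $d'=\lceil MK^2\rceil$ features with variance $b'$ and coefficient zero. Then

$$
B_M\le\frac1{Mb}+\frac dM+d'b'\le\frac5{Mb}.
$$

Write $\lambda=\lambda(b)$, $\lambda'=\lambda(b')$, and $\theta=\lambda/\lambda'$. The matrices in (8) commute, so that identity rearranges to $A(\lambda)=A(\lambda')\{I+(\theta-1)(I-A(\lambda))\}$. Summing its last row gives

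$$
1-p(\lambda)=\sum_{t<M}A_{Mt}(\lambda')\{1+(\theta-1)p_t(\lambda)\}.
$$

The first block has total initial error one, so $p_t(\lambda)^2\le W_t$. By Cauchy–Schwarz,

$$
\{1+(\theta-1)p_t(\lambda)\}^2\le\{1+(\theta-1)^2\}\sigma_t^2\le2K^2\sigma_t^2.
$$

A second application gives $(1-p(\lambda))^2\le2MK^2V'$, where $V'$ is the value of $V_j$ in the second block. Thus

$$
W_M\ge p(\lambda)^2+d'V'\ge p(\lambda)^2+\tfrac12(1-p(\lambda))^2\ge\tfrac13.
$$

Equation (1) completes the proof. $\square$

## Appendix B. Proof of the optimal price

### B.1 The lower bound for arbitrary rules

Fix an integer $L\ge20$ and put $T=2^L$. For $1\le i\le L+1$, define

$$
c_i=T^{-4i},\qquad M_i=T^{4i+1},\qquad z_i=\lambda(c_i).
$$

We prove that

$$
\max_{1\le i\le L+1}\rho_s(M_i)\ge\frac{T}{8(L+2)}. \tag{9}
$$

If $z_i\le Tz_{i+1}$ for some $i\le L$, apply Lemma A.4 with $(M,b,b')=(M_i,c_i,c_{i+1})$. Here $K\le T$ and $M_i^2T^2c_ic_{i+1}=1$. The lemma gives $\rho_s(M_i)\ge T/30$, which implies (9). We may therefore assume $z_{i+1}<z_i/T$ for every $i\le L$.

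Set $M=M_{L+1}$. For each $i\le L+1$, take $M/T=1/c_{L+1}$ features with variance $c_i$. Give the last block coefficient one and all other blocks coefficient zero. Choose the target in the last block. The signal is admissible, and $B_M\le(L+2)/T$.

We claim that every method has $W_M\ge1/4$. It suffices to consider a method with $W_M\le1$, for which (7) holds at every $z_i$. Define

$$
f(z)=\frac{1-p(z)}{2e\sqrt T},\qquad\mu_i=\max_{|z|\le z_i}|f(z)|.
$$

Equation (7) gives $\mu_1\le e^{2T}$. It also gives $|f|\le1$ on each disc $|z-z_i|\le z_i/\sqrt T$.

For $2\le i\le L$, consider three discs centered at $z_i$, with radii

$$
z_i/\sqrt T,\qquad 2z_i,\qquad 4\sqrt Tz_i.
$$

These radii form a geometric progression. The middle disc contains $\{|z|\le z_i\}$. The largest lies in $\{|z|\le z_{i-1}\}$ because $1+4\sqrt T\le T$.

Hadamard's three-circles theorem bounds the maximum of $|f|$ on the middle disc by the geometric mean of its maxima on the other two. Hence $\mu_i\le\sqrt{\mu_{i-1}}$, and

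$$
\mu_L\le\exp(2T/2^{L-1})=e^4.
$$

Since $f(0)=0$, Schwarz's lemma yields

$$
|1-p(z_{L+1})|\le2e^5\sqrt T\,\frac{z_{L+1}}{z_L}\le\frac{2e^5}{\sqrt T}<\frac12.
$$

By (3), $W_M\ge p(z_{L+1})^2\ge1/4$. Therefore $R\ge1/8$, proving (9).

The largest cap used is $2^{L(4L+5)}$. Given $N$, choose the largest $L$ for which this is at most $N$. The logarithm of the right side of (9) is then

$$
\bigl(\tfrac12\sqrt{\log2}-o(1)\bigr)\sqrt{\log N},
$$

uniformly over rules. Since $\frac12\sqrt{\log2}>0.41$, part 1 of Theorem 3.1 follows.

### B.2 An optimizer for the staircase rule

Put $Y=\sqrt{\log_4M}$. We show that $\rho_s(M)\le4^{8Y}$, which suffices because $8\sqrt{\log4}<10$. If $Y<5$, this follows from $\rho_s(M)\le M=4^{Y^2}$. Otherwise, let $L=\lfloor Y\rfloor-4\ge1$, so that

$$
4^{(L+4)^2}\le M<4^{(L+5)^2}.
$$

Use batches of size $n=\lfloor M/3^{L-1}\rfloor$. Let $\mathcal T_1$ be one batch step of rate $1/\ell_1$. Given a routine $\mathcal T_i$ with multiplier $\pi_i$, put $g_i=1-\pi_i(\ell_{i+1})$ and define

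$$
w'=\mathcal T_i(w),\qquad w''=\mathcal T_i(w'),\qquad\mathcal T_{i+1}(w)=\mathcal T_i\Bigl(w'+\frac{w''-w'}{g_i}\Bigr).
$$

Each call uses fresh observations. The method returns $\mathcal T_L(0)$ after $3^{L-1}$ batches.

**Multipliers.** We have $\pi_1(\lambda)=1-\lambda/\ell_1$ and

$$
\pi_{i+1}=\pi_i^2\chi_i,\qquad\chi_i=\frac{\pi_i-\pi_i(\ell_{i+1})}{g_i}.
$$

We claim that $\pi_i$ is nonnegative, nonincreasing, and convex on $[0,\ell_i]$, with $\pi_i(0)=1$ and zeros at $\ell_1,\dots,\ell_i$. This holds for $i=1$. If it holds for $i$, convexity gives

$$
\ell_{i+1}/\ell_i\le g_i\le1.
$$

On $[0,\ell_{i+1}]$, the function $\chi_i$ is nonnegative, nonincreasing, and convex, with endpoint values one and zero. Products preserve these three properties, so the claim holds for $i+1$.

From now on, restrict $\lambda$ to $\{\ell_1,\ell_2,\dots\}$. At these points, $\pi_i$ and $\pi_i\chi_i$ lie in $[0,1]$, and $|\chi_i|\le1/g_i$. The inputs of the three calls have multipliers $1$, $\pi_i$, and $\pi_i\chi_i$. By induction, every query point within a routine has a multiplier in $[0,1]$ relative to the routine's input. We can therefore take $P=1$ in Lemma A.2.

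**Noise at the output.** Let $\nu_i/n$ be the noise gain of $\mathcal T_i$. Then $\nu_1=(\lambda/\ell_1)^2$, and adding the contributions of the three calls gives

$$
\nu_{i+1}=\nu_i\bigl(\pi_i^2\chi_i^2+\pi_i^2/g_i^2+1\bigr).
$$

For $\lambda\ge\ell_i$, the factor in parentheses equals one. For $\lambda\le\ell_{i+1}$, it is at most

$$
2+(\ell_i/\ell_{i+1})^2=(\ell_i/\ell_{i+1})^2\bigl(1+2\cdot16^{-(2i+1)}\bigr).
$$

Since $\prod_{i\ge1}(1+2\cdot16^{-(2i+1)})<2$, we obtain $\nu_i\le2\min\{1,\lambda/\ell_i\}^2$.

**Noise at the query points.** Let $Q_i/n$ be the largest gain at a query point of $\mathcal T_i$, counting only noise generated within that call. Then $Q_1=0$. Within $\mathcal T_{i+1}$, the inputs of the three calls carry gains $0$, $\nu_i/n$, and $\nu_i(\chi_i^2+g_i^{-2})/n$. The query multipliers do not amplify them. Hence

$$
Q_{i+1}\le Q_i+2\nu_i/g_i^2\le Q_i+4\min\{\ell_i/\ell_{i+1},\lambda/\ell_{i+1}\}^2.
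$$

For $i<L$, we have $\ell_i/\ell_{i+1}\le4^{2L-1}$ and $\ell_{i+1}\ge\ell_L$. Thus both $Q_L$ and $\nu_L$ are at most $L4^{4L-1}\min\{1,\lambda/\ell_L\}^2$. Using $n\ge M/(2\cdot3^{L-1})$ and $L3^{L-1}\le4^L$ gives

$$
v_k(\lambda)\le\frac{4^{5L}}M\min\{1,\lambda/\ell_L\}^2\qquad(k\le M). \tag{10}
$$

**The risk bound.** For every $b$,

$$
\min\{1,\lambda(b)/\ell_L\}^2\le b/\ell_{L+1}.
$$

This is immediate for $b>\ell_{L+1}$. For $\ell_{i+1}<b\le\ell_i$ with $i>L$, it follows from $2(i^2-L^2)\ge(i+1)^2-(L+1)^2$. Equation (10) therefore gives

$$
v_k(\lambda(b))\le4^{5L+(L+1)^2}b/M\le b/4.
$$

The final multiplier vanishes for $b>\ell_{L+1}$. Hence, for every $b$,

$$
b\,p_M(\lambda(b))^2\le\ell_{L+1}\le4^{8L+24}/M.
$$

Lemma A.2(b) applies with $\Gamma=4^{8L+24}$. It gives $\rho_s(M)\le5\Gamma\le4^{8Y}$, completing the proof of Theorem 3.1. $\square$

## Appendix C. Proof of the polynomial prices

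A global rescaling can be absorbed into the coefficients $h_{kt}$. In the lower bounds, we therefore normalize $\lambda(1/5)=1$.

### C.1 Rules that amplify very rare features

Suppose $\limsup_{b\to0}\lambda(b)/\sqrt b=\infty$. For any $M\ge5$, apply Lemma A.4 with $b=1/5$. The quantity

$$
K^2b'=\max\{b',\,b'/\lambda(b')^2\}
$$

can be made arbitrarily small, so the lemma gives $\rho_s(M)\ge M/150$. This proves part 1 of Theorem 3.2.

Every other rule satisfies

$$
\lambda(b)\le C_0b^a\qquad\text{for all sufficiently small }b \tag{11}
$$

with $a=1/2$ and some $C_0>0$. The power rules in part 2 satisfy (11) with their own $a\in[1/2,1]$. The remaining lower bounds in the theorem thus follow from the next two subsections.

### C.2 Continuous rules

We use the following theorem of Beurling (1933), as stated by Rippon and Stallard (2012, equation (2.2)).

**Beurling's inequality.** *Let $f$ be entire, and write $\mathcal M(t)=\max_{|z|=t}|f(z)|$. Let $0<t_1<t_2$ and $0<\mu<\mathcal M(t_1)$. Let $E$ be the set of $t\in(t_1,t_2)$ with $\min_{|z|=t}|f(z)|\le\mu$. Then*

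$$
\log\frac{\mathcal M(t_2)}\mu>\frac12\exp\Bigl(\frac12\int_E\frac{dt}t\Bigr)\log\frac{\mathcal M(t_1)}\mu.
$$

**Lemma C.1.** *If $\lambda$ is continuous and satisfies (11) with $a\in[1/2,1]$, then $\rho_s(M)=\Omega(M^{a/(2+a)})$.*

*Proof.* Put $C_1=100\exp(12e^{25/2})$, and fix $\kappa\ge1$ with $\kappa^2\ge2C_0C_1$. Define

$$
d=\lceil\kappa M^{2/(2+a)}\rceil,\qquad T=M/d,\qquad j_0=\lceil d^2/M\rceil,\qquad b_*=\frac1{3d}.
$$

For large $M$, we have $M^{2/3}\le d\le M/2$, $j_0<d$, and $j_0^3\ge M$. Let $z_j=(j_0/j)^2$ for $j_0\le j\le d$. Then

$$
T^{-2}\le z_d\le4T^{-2},\qquad\lambda(b_*)\le C_0d^{-a}\le\frac{C_0}{\kappa^2T^2}\le\frac{z_d}{2C_1}. \tag{12}
$$

By continuity, each $z_j$ is the normalized variance of some $b\in[b_*,1/5]$.

**The instance.** Take the following features:

- $d$ features with variance $1/5$;
- one feature with normalized variance $z_j$ and variance in $[b_*,1/5]$, labeled $j$, for each $j_0\le j<d$;
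- $d$ features with variance $b_*$, one of which is the target.

Give a feature of variance $b$ the squared coefficient $b_*/b$. There are at most $3d$ features, so the signal is admissible and $B_M\le6/T$.

We show that every method has $W_M\ge1/12$. We may assume $W_M\le1$. Since $p(0)=1$, the function

$$
f(z)=z_d\,\frac{1-p(z)}z
$$

is a polynomial. Applying (7) to the first block gives

$$
\mathcal M(1)\le\sqrt T\,e^{1/2+2T}\le e^{3T}. \tag{13}
$$

**Bounds between the normalized variances.** For $j_0\le j<d$, put $G_j=1+F_j$. Equations (3) and (5) give

$$
\sum_jG_j\le2M,\qquad\sum_jV_j\le1,\qquad\sum_jp(z_j)^2\le3d. \tag{14}
$$

Call $j$ *good* if each of the following is at most one:

$$
X_j=\frac{4G_j}{j^2},\qquad Y_j=\frac{j^4}{d^4}\,p(z_j)^2,\qquad Z_j=\frac j{d^2}\sqrt{MV_jG_j}.
$$

On the disc $|z/z_j-1|\le G_j^{-1/2}$, equation (6) gives $|1-p(z)|\le2e\sqrt{MV_j}$. By Schwarz's lemma, on the same disc,

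$$
|p(z)-p(z_j)|\le4e\sqrt{MV_jG_j}\,|z/z_j-1|.
$$

For $z\in[z_{j+1},z_j]$, we have $|z/z_j-1|\le2/j$ and $z_d/z\le4(j/d)^2$. If $j$ is good, then $X_j\le1$ places this interval inside the disc, and on it

$$
|f(z)|\le4\bigl(1+\sqrt{Y_j}+8eZ_j\bigr)<100.
$$

Each interval $[z_{j+1},z_j]$ has measure at most $2/j$ under $dt/t$. By (14) and Cauchy–Schwarz, the intervals that are not good have total measure at most

$$
\sum_j\frac2j(X_j+Y_j+Z_j)\le\frac{16M}{j_0^3}+6+\frac{2\sqrt2M}{d^2}\le25.
$$

**The rare block.** If $\mathcal M(z_d)>100$, apply Beurling's inequality with $(t_1,t_2,\mu)=(z_d,1,100)$. The set $E$ has measure at least $\log(1/z_d)-25$ under $dt/t$. Using (12) and (13), we obtain

$$
3T\ge\frac T4e^{-25/2}\log\frac{\mathcal M(z_d)}{100}.
$$

Thus $\mathcal M(z_d)\le C_1$ in all cases. The maximum principle and (12) now give

$$
|1-p(\lambda(b_*))|\le C_1\lambda(b_*)/z_d\le1/2.
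$$

The last block has total initial error $1/3$, so $W_M\ge1/12$. Hence $R\ge1/24$ and $\rho_s(M)\ge T/144$. Finally, $T\asymp M^{a/(2+a)}$. $\square$

### C.3 Constant-rate SGD

Assume (11), without continuity. Put $d=\lceil(2C_0M)^{1/(1+a)}\rceil$ and $T=M/d$. For large $M$, we have $5\le d\le M$ and

$$
\lambda_*:=\lambda(1/d)\le C_0d^{-a}\le1/(2T).
$$

Take $d$ features with variance $1/5$ and coefficient zero. Add $d$ features with variance $1/d$ and coefficient one, including the target. Then $B_M\le3/T$.

Suppose a rate $\eta\ge0$ and a stop $k\le M$ give $W_k<1/4$. Since $W_0=1$, we have $k\ge1$ and $\eta>0$. Applying (3) to the first block gives

$$
d\eta^2\sum_{t<k}(1-\eta)^{2t}<1/4.
$$

The first term forces $\eta<1/2$. Summing the series then gives $d\eta(1-e^{-2\eta k})<1/2$. Thus either $\eta k\le1$ or $\eta\le1/d$. In both cases, $\eta k\le T$.

Bernoulli's inequality now gives $p_k(\lambda_*)\ge1-k\eta\lambda_*\ge1/2$. The second block alone contributes at least $1/4$ to $W_k$, a contradiction. Therefore

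$$
\rho_s^{\rm SGD}(M)\ge T/24=\Omega(M^{a/(1+a)}).
$$

### C.4 Matching upper bounds

Let $\lambda=b^a$ with $a\in[1/2,1]$.

**Constant-rate SGD.** Run $M$ steps with $\eta=M^{-1/(1+a)}$. Equation (4) gives $v_k\le\eta$. A weighted geometric mean of its two bounds also gives

$$
v_k\le(\eta\lambda)^{2-1/a}(M\eta^2\lambda^2)^{1/a-1}=M^{-a/(1+a)}b,
$$

which is at most $b/4$ for large $M$. Moreover,

$$
b\,p_M(\lambda)^2\le b\exp\{-2(b/\eta)^a\}\le\eta.
$$

The last step is immediate for $b\le\eta$ and otherwise follows from $te^{-2\sqrt t}\le1$. Lemma A.2(b) applies with $P=1$ and $\Gamma=M\eta=M^{a/(1+a)}$.

**Momentum and averaging.** Put $m=\lceil M^{a/(2+a)}\rceil$ and use batches of size $n=\lfloor M/(2m)\rfloor\asymp m^{2/a}$. A stage starts with $w_{-1}=w_0$. It obtains $w_{k+1}$ by a batch step of rate one from $2w_k-w_{k-1}$, and it returns the average of $w_0,\dots,w_{m-1}$. Run two stages, starting the second from the output of the first.

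Write $\lambda=\sin^2\theta$ with $0<\theta<\pi/2$, and put $\omega=e^{\mathrm i\theta}\cos\theta$. Within a stage, a coordinate error obeys

$$
u_{k+1}=\cos^2\theta\,(2u_k-u_{k-1})-\lambda\bar\xi_k.
$$

The characteristic roots are $\omega$ and $\bar\omega$, so

$$
u_k=\operatorname{Re}(\omega^k)u_0-\sum_{t<k}\alpha_t\bar\xi_{k-1-t},\qquad\alpha_t=\sin\theta\,\cos^t\theta\,\sin((t+1)\theta).
$$

We have $\sum_t\alpha_t^2\le\sin^2\theta\sum_t\cos^{2t}\theta=1$ and $|\alpha_t|\le(t+1)\lambda$. Thus

$$
\sum_{t<m}\alpha_t^2\le\psi:=\min\{1,m^3\lambda^2\}.
$$

By the triangle inequality, a stage's query points have multipliers of magnitude at most three and gains at most $9\psi/n$. Its output has gain at most $\psi/n$. Since $|1-\omega|=\sqrt\lambda$, summing a geometric series bounds the magnitude of its output multiplier by $\min\{1,2/(m\sqrt\lambda)\}$. Over both stages,

$$
|p_k|\le3,\qquad v_k\le18\psi/n,\qquad|p_M|\le\min\{1,4/(m^2\lambda)\}.
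$$

Because $a\ge1/2$, we have $\psi\le(m^3\lambda^2)^{1/(2a)}=m^{3/(2a)}b$. Hence $v_k\le b/4$ for large $M$, uniformly in $b$. Also $v_k=O(m/M)$ and

$$
b\,p_M^2\le b\Bigl(\frac4{m^2\lambda}\Bigr)^{1/a}\le16m^{-2/a}=O(m/M).
$$

Lemma A.2(b) applies with $P=3$ and $\Gamma=O(m)$. This completes the proof of Theorem 3.2. $\square$

### C.5 Opposite orderings

For the first instance in Corollary 3.3, use the construction in Lemma C.1 for unscaled training, with $a=1$. Every unscaled method has $R\ge1/24$, and $B_M=O(M^{-1/3})$. All variances are at least $b_*\asymp M^{-2/3}$. For large $M$, the floor $4(\log M)/M$ is inactive, so Proposition 3.4(1) gives the bound for standardized SGD.

For the second instance, apply Lemma A.4 to standardization with $b=M^{-2/3}$ and $b'=M^{-4/3}$. Every standardized method has $R\ge1/6$, and $B_M\le5M^{-1/3}$.

On this instance, run unscaled SGD with $\eta=M^{-1/3}\log M$. For large $M$, equation (4) gives $v_k\le\eta b_j\le\min\{b_j/4,(\log M)/M\}$. The first block has $p_M^2\le M^{-2}$, and the second has $b'\le1/M$. Lemma A.2(b) applies with $P=1$ and $\Gamma=\log M$. $\square$

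## Appendix D. Variance floors and the minimax benchmark

### D.1 Proof of Proposition 3.4

The floor gives $\lambda_j=\min\{1,b_j/\varphi\}$.

**A floor from the cap.** With $\varphi=4/M$, take one batch step of rate one. Then $v_M\le\lambda_j/M=\min\{1/M,b_j/4\}$. The multiplier $1-\lambda_j$ vanishes for $b_j\ge4/M$. Lemma A.2(b) applies with $P=1$ and $\Gamma=4$.

For SGD, take $\eta=(\log M)/M$, so that $\varphi=4\eta$. Equation (4) gives $v_k\le\min\{\eta,b_j/4\}$. Each feature has either $b_j\le4\eta$ or $p_M^2\le M^{-2}$. The same lemma applies with $\Gamma=4\log M$.

**A floor from the other columns.** Run SGD with rate $\varphi/4$, and average iterates $n+1,\dots,2n$, where $n=\lfloor M/2\rfloor\ge M/3$. The effective steps are $\gamma_j=\min\{b_j,\varphi\}/4$. By (4), Lemma A.2(a) applies with $P=1$ and $\bar v_j=\gamma_j$.

The output weights $A_{Mt}(\lambda_j)$ are nonnegative, sum to at most one, and are each at most $\min\{\gamma_j,1/n\}$. The output multiplier is at most $(1-\gamma_j)^n$. Therefore

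$$
v_M(\lambda_j)\le3\min\{b_j,1/M\},\qquad p_M(\lambda_j)^2\le e^{-M\min\{b_j,\varphi\}/6}.
$$

If $b_j\le\varphi$, then $b_jp_M(\lambda_j)^2\le6\min\{b_j,1/M\}$. If $b_j>\varphi$, maximality of $\varphi$ gives $\sum_i\min\{b_i,\varphi\}=1$. In that case $D_M\ge\min\{1,1/(M\varphi)\}$, so $p_M(\lambda_j)^2\le6D_M$. In both cases,

$$
U_{M,j}\le30\min\{b_j,1/M\}+6D_MU_{0,j}.
$$

Equation (1) gives $R\le21\{D_M+1/(Mb_r)\}$. The zero estimator covers the case $B_M=1$. $\square$

### D.2 The minimax benchmark

The choices in Appendix D.1, including whether to stop at initialization, do not depend on the signal. The minimax risk is therefore $O(B_M)$.

For the converse, we use Assouad's argument. Let the noise be standard Gaussian, and consider the admissible signals $\beta_j^*=\pm\tau_j$ with

$$
b_j\tau_j^2=\frac{\min\{b_j,1/M\}}{\max\{1,D_M\}}.
$$

Two signals that differ only in sign $j$ give sample distributions with Kullback–Leibler divergence $2Mb_j\tau_j^2\le2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $e^{-2}/2$. An incorrect sign costs at least $b_j\tau_j^2$ in weighted squared error. Averaging over all signs shows that every estimator has $W\ge(e^{-2}/4)\min\{1,D_M\}$ for some admissible signal.

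Now vary only coordinate $r$, with $\tau_r^2=\min\{1,1/(Mb_r)\}$ and all other coefficients zero. The same argument gives $U_r/b_r\ge(e^{-2}/4)\tau_r^2$ for one of the two signs. At least one of $\min\{1,D_M\}$ and $\tau_r^2$ is at least $B_M/2$. By (1), the minimax risk is $\Omega(B_M)$.
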